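# Simulating Nonmonotone Multivalued Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Obradović showed that a nonmonotone $k$-ary neural network with real weights, size $z$, weight $w$ and largest output value $c$ is equivalent to a binary network of size $kz$ and weight $O(ckw)$. As in his construction, values are read from blocks of bits through fixed affine functions, and output and termination refer to those values. This paper proves the theorem without computing any coefficient or estimating any sum, and obtains weight at most $w$. The proof uses two facts: every function on the vertices of a simplex is affine, and an inequality can be rescaled. A separate argument shows that real weights are essential. For layered circuits of depth two with real inputs, the theorem fails if the weights must remain integers.

## 1. Introduction

A *neural network* consists of a finite set of *neurons*, joined to one another and to some real inputs by connections with real weights. Cycles are allowed. The inputs stay fixed during a computation, and each neuron has an initial state that does not depend on them. The *weighted sum* of a neuron $v$ is

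$$y_v=\sum_u w_{uv}s_u,$$

where $s_u$ is the current state of neuron $u$ or the value of input $u$. At each time step some set of neurons is *updated* simultaneously from these sums. A *circuit* is a network arranged in layers, each of which reads only the preceding one.

In a *binary network*, an updated neuron takes state 1 if its weighted sum is at least its real threshold, and state 0 otherwise. In a *nonmonotone $k$-ary network*, a neuron $v$ has real thresholds $t_1^v<\dots<t_{k-1}^v$ and arbitrary output values $c_0^v,\dots,c_{k-1}^v\in\mathbf Z_k=\{0,\dots,k-1\}$. When updated, it takes state $c_j^v$, where $j$ is the number of its thresholds that are at most $y_v$. We write $c$ for the largest output value in the network.

Obradović [6] introduced this model as an extension of the monotone one studied in [7]. His central result, Theorem 2 of [6], is that $k$ binary neurons can replace each nonmonotone neuron with no loss of time. His proof specifies the new weights as multiples of the jumps $c_i^v-c_{i-1}^v$, verifies the simulation by a telescoping sum, and then estimates the weights.

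Expanding a step function in threshold functions is a classical device, used for example by Minnick [5]. Recent versions appear in Khalife, Cheng and Basu [4] and, for nonmonotone quantized activations, in Berganski, Jentzsch and Platzner [1]. Unary codes are also standard in converting multivalued networks to Boolean ones; see [2]. The freedom to rescale a threshold gate is folklore.

This paper keeps Obradović's unary code and, up to scaling and the handling of initial states, his network. The contribution is a simpler argument. The bits are defined by observing the given network, so they follow it by definition. Affine independence then shows that they form a binary network, and scaling gives the weight bound. The original proof is already short, so the saving is modest, but all three of its calculations disappear. The argument also covers arbitrary initial states, and it supplies a factor of $k$ that the original weight estimate leaves unaccounted for.

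Section 2 contains the whole proof. Section 3, on which that proof does not depend, examines what happens when the weights must be integers.

## 2. Relationship Between the Two Models

The *size* of a network counts its neurons, excluding inputs, and the *depth* of a circuit counts its layers. The *weight* is the total absolute value of the connection weights. Following [6], a network $M'$ is *$f(t)$-equivalent* to $M$ if every computation of $M$ that terminates in time $t$ is matched by a computation of $M'$ that has the same input and output and terminates in time $f(t)$. For $f(t)=t$ we say *equivalent*.

A binary network needs a way to represent $k$-ary values. We make explicit the convention implicit in the construction of [6]. The state of each simulated neuron is read from a block of bits through a fixed affine function, and both output and termination refer to the states so read.

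**Theorem 1** *Every nonmonotone $k$-ary network $M$ of size $z$ and weight $w$ has an equivalent binary network, with real weights, of size $kz$ and weight at most $\min\{w,ckw\}$.*

**Proof:** Run $M$, and attach $k$ bits to each neuron $v$. They start at 0, and whenever $v$ is updated they record the outcomes of the tests

$$0\ge 0,\qquad y_v\ge t_1^v,\qquad\dots,\qquad y_v\ge t_{k-1}^v. \tag{1}$$

The bits therefore always show one of the $k+1$ words

$$00\cdots0,\qquad 10\cdots0,\qquad 110\cdots0,\qquad\dots,\qquad 11\cdots1.$$

The word determines the state of $v$: the first stands for the initial state, and the others for $c_0^v,\dots,c_{k-1}^v$. These words are the vertices of a simplex in $\mathbf R^k$, and any function on the vertices of a simplex extends to an affine function. So the state of each neuron is, at all times, a fixed affine function of its bits.

Substitute these functions for the states in every $y_v$. Each test in (1) becomes a linear inequality in the bits and the inputs, that is, a binary neuron. Thus the $kz$ bits form a binary network that represents the state of $M$ at every step.

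Finally, multiply all the inequalities by $\varepsilon>0$. No outcome changes, and the weight, which is 0 if $w=0$, is multiplied by $\varepsilon$. For small $\varepsilon$ it is at most $w$, and hence at most $ckw$ if $c\ge1$. If $c=0$, no update depends on the weights of $M$, so we set them all to 0 beforehand. □

Two blocks are connected only if the corresponding neurons are. A circuit therefore becomes a circuit of the same depth.

Once $M$ is stable, a block may still change to another word that stands for the same state. This also happens in the construction of [6], and one further update of all blocks makes the bits themselves stable. In general that step cannot be avoided. A neuron with a single input $x$ of weight 1, thresholds $0,1$, outputs $0,1,0$ and initial state 0 is stable from the start for $x=-1$ and $x=2$, but outputs 1 for $x=1/2$. In a binary network, the inputs for which a given configuration is stable form a convex set. This is why termination must refer to the represented states.

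## 3. Trade-offs for Integer Weights

The weight estimate in [6] bounds what one connection of $M$ contributes to *one* neuron of the receiving block. Summing over the block gives $O(ck^2w)$, rather than the stated $O(ckw)$. With real weights, which are those of the model in [6], scaling closes this gap. If integer weights are to be preserved, we can pay for them either in weight or in time and size. Thresholds remain real throughout this section.

**Theorem 2** *Let $M$ be a nonmonotone $k$-ary network of size $z$ and weight $w$, with integer weights, zero initial states and $c\ge1$. Then $M$ has*

*(a) an equivalent binary network with integer weights, size $kz$ and weight at most $ck^2w$;*

*(b) a $2t$-equivalent binary network with integer weights, size at most $2kz$ and weight at most $2ckw$.*

**Proof:** Let $b_0,\dots,b_{k-1}$ be the bits of $v$ in Theorem 1. The affine function found there is $\sum_{i=0}^{k-1}(c_i^v-c_{i-1}^v)b_i$ with $c_{-1}^v=0$, which is the expression used in [6]. Its coefficients are integers of absolute value at most $c$. Before scaling, each connection thus becomes at most $k^2$ connections, each at most $c$ times as heavy. This proves (a).

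For (b), keep $b_1,\dots,b_{k-1}$, and add neurons $e_1,\dots,e_c$, initially 0, whose sum will be the state of $v$. Use these sums in place of the states in the tests (1). The connections entering the tests then have total weight at most $ckw$.

Fix $l$, and let $\gamma_i$ be 1 if $c_i^v\ge l$ and 0 otherwise. The neuron $e_l$ tests whether

$$\gamma_0+\sum_{i=1}^{k-1}(\gamma_i-\gamma_{i-1})b_i\ge1.$$

If exactly $j$ thresholds were reached, the left side is $\gamma_j$. Updating first the $b_i$ and then the $e_l$ therefore gives $\sum_l e_l=c_j^v$, and simulates an update of $v$ in two steps.

The connections entering the $e_l$ have weight at most $ck$ for each $v$. They can be omitted if all weights entering $v$ are zero, since every update then gives the same value. At most $w$ other neurons exist, because the weights are integers. The total weight is thus at most $2ckw$, and the size is $(k-1+c)z\le2kz$. □

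For circuits, one cannot have integer weights, the same depth, size $kz$ and weight $O(ckw)$ all at once. The proof below is in the spirit of the wire lower bounds for parity of Impagliazzo, Paturi and Saks [3]. It also uses the standard bound on the influences of a threshold function (see [8]), whose short proof is included.

**Theorem 3** *For each $k\ge6$ there is a nonmonotone $k$-ary circuit of depth 2, with real inputs, unit weights, $z=k$, $w=2(k-1)$ and $c=1$, that has the following property. Suppose a binary circuit of depth 2, with integer weights and size at most $kz$, gives the same output on all real inputs as an affine function of its second layer. Then its weight is at least $(k-1)^{5/2}/4$, which is $\Omega(\sqrt k\cdot ckw)$.*

**Proof:** Put $m=k-1$. Choose $m^2$ real numbers $t_{ai}$, $1\le a,i\le m$, that are linearly independent over $\mathbf Q$ and increasing in $i$. The $a$-th neuron of the first layer reads $x_a$ and has thresholds $t_{a1},\dots,t_{am}$. The output neuron reads these $m$ neurons and has thresholds $1,\dots,m$. All weights are 1, and all neurons have outputs $0,1,0,1,\dots$. The circuit computes

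$$F(x)=\#\{(a,i):x_a\ge t_{ai}\}\bmod 2.$$

Consider a binary circuit as in the statement. Its output is locally constant away from the boundary hyperplanes of its first-layer neurons. Since $F$ is discontinuous along each hyperplane $x_a=t_{ai}$, all $m^2$ of these occur as boundaries. Hence at most $k^2-m^2=2m+1$ first-layer neurons have two or more nonzero weights. Call these *oblique*.

Choose $p$ uniformly from the grid $\prod_a\{t_{a1},\dots,t_{am}\}$. By linear independence and integrality, two grid points on a neuron's boundary agree in every coordinate where its weight is nonzero. An oblique boundary therefore contains $p$ with probability at most $1/m^2$. So with probability at least $1-(2m+1)/m^2\ge1/2$, the point $p$ lies on no oblique boundary. Call such a point *good*.

A first-layer neuron is *active* if its boundary is $x_a=p_a$ for some $a$. Let $N(p)$ count the connections of nonzero weight from active neurons to the second layer. Each neuron is active with probability at most $1/m$, and nonzero weights have absolute value at least 1. The weight of the circuit is therefore at least $m\,\mathbf E[N(p)]$. It remains to show that $N(p)\ge m^{3/2}/2$ for good $p$.

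Fix a good $p$, and restrict the inputs to $p+\delta\sigma$, where $\sigma\in\{-1,1\}^m$ and $\delta>0$ is small. On this cube $F$ is parity or its complement. The inactive first-layer neurons are constant, and each active one is an affine function of a single $\sigma_a$. Each second-layer neuron $G$ is thus a linear threshold function of some $f_G\le m$ of the signs, where $\sum_G f_G\le N(p)$.

Let $I_a(G)$ be the probability, for uniform $\sigma$, that flipping $\sigma_a$ changes $G$. A threshold function is nondecreasing or nonincreasing in each variable, so $I_a(G)=|\mathbf E[(2G-1)\sigma_a]|$. Bessel's inequality gives $\sum_a I_a(G)^2\le1$, and Cauchy–Schwarz gives $\sum_a I_a(G)\le\sqrt{f_G}$.

Now choose $\sigma$ and an ordered pair $a\ne b$ uniformly, and let superscripts denote flipped coordinates. The difference

$$F(\sigma)-F(\sigma^a)-F(\sigma^b)+F(\sigma^{ab})$$

is always $\pm2$. Since $F$ is affine in the second layer, the same difference is nonzero for some $G$. For a given $G$, this requires that both $a$ and $b$ be among its variables, and that flipping $a$ change $G$ at $\sigma$ or at $\sigma^b$. The probability of this is at most

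$$\frac{f_G-1}{m(m-1)}\sum_a 2I_a(G)\;\le\;\frac{2f_G^{3/2}}{m^2}\;\le\;\frac{2f_G}{m^{3/2}}.$$

Summing over $G$ gives $1\le 2N(p)/m^{3/2}$, as required. □

## 4. Conclusions

Binary networks simulate nonmonotone multivalued networks because the words of a unary code are affinely independent. With real weights, this observation and a rescaling prove Obradović's theorem, with a weight bound that does not grow with $c$ or $k$.

With integer weights, weight $O(ckw)$ is attainable for zero initial states if time and size may double. At the original depth and size $kz$, it already fails for circuits of depth two with real inputs. For such circuits with $c=1$, Theorems 2 and 3 place the worst-case increase in weight between orders $k^{3/2}$ and $k^2$. The exact order is not determined here.

## References

[1] C. Berganski, F. Jentzsch and M. Platzner, Compiling Multi-Threshold Operators for Quantized Non-Monotonic and Fine-Granular Activations in Custom-Tailored DNN Accelerators, arXiv:2610.21825 (2026).

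[2] F. Delaplace and S. Ivanov, Bisimilar Conversion of Multi-valued Networks to Boolean Networks, arXiv:2001.07371 (2020).

[3] R. Impagliazzo, R. Paturi and M.E. Saks, Size–Depth Tradeoffs for Threshold Circuits, *SIAM J. Comput.* **26** (1997), pp. 693–707.

[4] S. Khalife, H. Cheng and A. Basu, Neural Networks with Linear Threshold Activations: Structure and Algorithms, arXiv:2111.08117 (2021).

[5] R.C. Minnick, Linear-Input Logic, *IRE Trans. Electronic Computers* **EC-10** (1961), pp. 6–16.

[6] Z. Obradović, Computing with Nonmonotone Multivalued Neurons, *Multiple-Valued Logic* **1** (1996), pp. 271–284.

[7] Z. Obradović and I. Parberry, Computing with Discrete Multivalued Neurons, *J. Comput. System Sci.* **45** (1992), pp. 471–492.

[8] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
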